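# Optimal Data Detection at Vanishing Error Rates in Systems with Input Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receivers often operate at error rates so small that an additive optimality guarantee says nothing about them. Ghods, Jeon, Maleki, and Studer showed that approximate message passing with input noise (AMPI) comes within an additive $\epsilon$ of the individually optimal error rate. Their result concerns a fixed noise level and assumes replica symmetry and two further properties of the optimal detector. We remove these three assumptions and make the guarantee multiplicative. With $N$ users, an i.i.d. Gaussian channel, and a scalar stability condition, $O(\log N)$ iterations of AMPI attain both the minimum symbol error probability and the minimum vector error probability up to a factor $1+N^{-c}$. The bound is uniform over constellations, input-noise laws with exponential tails, and signal-to-noise ratios up to a power of $N$. It therefore covers error probabilities as small as $\exp(-N^{c'})$. We also show that all log-likelihood ratios of AMPI are simultaneously accurate to $O(N^{-c})$, and that this statement cannot extend to signal-to-noise ratio $\sqrt N$.

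## I. Introduction

We study the recovery of a signal $\mathbf s=(s_1,\dots,s_N)$ that is corrupted before it is measured. Each $s_\ell$ passes through an input-noise channel with output $x_\ell\in\mathbb C$, and the pairs $(s_\ell,x_\ell)$ are independent copies of a pair $(S,X)$. The receiver knows $\mathbf H\in\mathbb C^{M\times N}$ and observes
$$\mathbf y=\mathbf H\mathbf x+\mathbf n,\qquad \mathbf n\sim\mathcal{CN}(\mathbf 0,N_0\mathbf I_M),\quad N_0>0.\tag{1}$$
The signal, the matrix, and the noise are independent. As in [1], we write $\beta=N/M$ and work in the following setting.

**Definition 1.** The measurements are *uniform* if the entries of $\mathbf H$ are i.i.d. $\mathcal{CN}(0,1/M)$. The *large-system limit* is $N\to\infty$ with $\beta$ fixed.

### A. Two Application Examples

*1) Massive MIMO.* Here $S$ lies in a finite constellation $\mathcal O$, and $X$ includes transmit impairments such as phase noise, nonlinearities, or additive noise. The individually optimal (IO) detector maximizes $\mathbb P(s_\ell\mid\mathbf y,\mathbf H)$ and has the smallest symbol error probability. The jointly optimal (JO) detector maximizes $\mathbb P(\mathbf s\mid\mathbf y,\mathbf H)$ and has the smallest vector error probability.

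*2) Compressive sensing.* Here $S$ is a sparse coefficient, or the indicator that the coefficient is nonzero, and $X$ is the coefficient after input noise.

### B. Contributions

Theorem 6 of [1] states that, if the state-evolution fixed point is unique, the limiting error rate of AMPI exceeds that of the IO detector by at most $\epsilon$. It assumes that the replica-symmetric calculation of [3] is valid. It also assumes that the IO decision is a function of the posterior mean ("hard-soft") and that this function does not depend on $N$ ("fixed-D").

Our main result, Theorem 3, uses none of these three assumptions. For a constant $c>0$, it shows that the AMPI decision $\hat{\mathbf s}$ satisfies
$$\frac{\mathbb P(\hat s_\ell\ne s_\ell)}{\mathbb P(\hat s^{\rm IO}_\ell\ne s_\ell)}\le1+N^{-c},\qquad
\frac{\mathbb P(\hat{\mathbf s}\ne\mathbf s)}{\mathbb P(\hat{\mathbf s}^{\rm JO}\ne\mathbf s)}\le1+N^{-c}.$$
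The constellation, the input noise, and $N_0$ may all vary with $N$, and the signal-to-noise ratio (SNR) may grow polynomially. The required stability condition allows several fixed points, and it holds for every input law when $\beta<1/4$. Theorem 5 recovers the additive guarantee without the three assumptions, also when the unique fixed point is only marginally stable.

### C. Related Results

The decoupling of (1) into scalar channels was predicted in [2], [3] and proved for sparse matrices in [4], [5]. For dense real Gaussian matrices, the mutual information and the minimum mean-squared error are known rigorously [6]–[10]. Closest to our work, Celentano, Fan, Lin, and Mei [11] estimate posterior marginals consistently through the TAP free energy. Sáenz and Sur [12] identify limiting marginals for strongly log-concave, possibly mismatched, priors. These results concern a fixed model and have additive errors, so they do not determine the ratio of two vanishing error probabilities.

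At growing SNR, Hu and Lu [13] analyze the box relaxation, and Papailiopoulos [14] gives polynomial-time detection at the maximum-likelihood threshold. Theorem 3 compares the error probabilities themselves, on both sides of the exact-recovery threshold and with general input noise.

Our proof builds on several known techniques. Lemma 6 uses Gaussian conditioning [15], [16] in the form developed by Li and Wei [18]. Related finite-size and leave-one-out results appear in [17], [19]. We need an error growth per iteration that does not involve the Lipschitz constant of the denoiser. Lemma 7 is a quantitative complex version of the known mutual-information formula, and combines the row-by-row argument of [7] with adaptive interpolation [9]. The convexity argument for a lower tail in Appendix B-E is due to Talagrand [20]. The new step turns these estimates into a relative approximation of the exact likelihood with stretched-exponential failure probability.

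### D. Notation

Vectors and matrices are bold. The $\ell$th column of $\mathbf H$ is $\mathbf h_\ell$, and a subscript $\mathcal A$ selects the entries or columns in $\mathcal A$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The variable $Z\sim\mathcal{CN}(0,1)$ is independent of $(S,X)$. The vector $\mathbf g$ is standard complex Gaussian with density $\phi$. Logarithms are natural.

### E. Paper Outline

Section II recalls AMPI. Section III gives the stability condition and the likelihood approximation. Sections IV and V treat the two applications, and Section VI concludes. All proofs are in the appendices.

## II. AMPI and Its State Evolution

Let $\pi(\cdot\mid z,\gamma)$ be the law of $(S,X)$ given $X+\gamma Z=z$. Let $\mathsf F(z,\gamma)$ and $\mathsf G(z,\gamma)$ be the mean and variance of $X$ under this law.

**Algorithm 1 (AMPI [1]).** Set $\hat x^1_\ell=\mathbb EX$, $\mathbf r^1=\mathbf y-\mathbf H\hat{\mathbf x}^1$, and $\gamma_1^2=N_0+\beta\operatorname{Var}X$. For $k=1,\dots,t$, compute
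$$\begin{aligned}
\mathbf z^k&=\hat{\mathbf x}^k+\mathbf H^{\rm H}\mathbf r^k,&
\gamma_{k+1}^2&=N_0+\frac1M\sum_\ell\mathsf G(z_\ell^k,\gamma_k),\\
\hat x_\ell^{k+1}&=\mathsf F(z^k_\ell,\gamma_k),&
\mathbf r^{k+1}&=\mathbf y-\mathbf H\hat{\mathbf x}^{k+1}+\frac{\gamma_{k+1}^2-N_0}{\gamma_k^2}\mathbf r^k .
\end{aligned}$$
Output the laws $\pi(\cdot\mid z^t_\ell,\gamma_t)$. For detection, output $\hat s_\ell\in\arg\max_s\pi(s\mid z_\ell^t,\gamma_t)$.

For $\mathbb EX=0$, the initial residual is $\mathbf y$, as in [1].

Put $\Psi(\sigma^2)=\mathbb E\,\mathsf G(X+\sigma Z,\sigma)$ and $T(\sigma^2)=N_0+\beta\Psi(\sigma^2)$. The state evolution is
$$\sigma_1^2=\gamma_1^2,\qquad\sigma_{k+1}^2=T(\sigma_k^2).$$
It decreases to the largest fixed point $\sigma_*^2$ of $T$. We write $\rho_k=N_0/\sigma_k^2$ and $\rho_*=N_0/\sigma_*^2\le1$.

We use two standard identities [21], [22]. Suppose that $\mathbf x$ has finite fourth moments and is observed through $\sqrt\tau\mathbf x+\mathbf g$, together with fixed side data. Let $I(\tau)$ be the mutual information. Let $\mathbf w,\mathbf w'$ be conditionally independent posterior samples, centered at the posterior mean. Then
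$$I'(\tau)=\mathbb E\|\mathbf w\|^2,\qquad I''(\tau)=-2\,\mathbb E(\operatorname{Re}\mathbf w^{\rm H}\mathbf w')^2.\tag{2}$$

## III. Optimality of AMPI

### A. Regular Systems

Let $i(\rho)=I(X;\sqrt{\rho/N_0}\,X+Z)$. The usual scalar potential is
$$\mathcal F(\rho)=\beta\, i(\rho)+\rho-1-\log\rho,\qquad\rho>0.$$
By (2), $\mathcal F'(\rho)=(T(\sigma^2)-\sigma^2)/N_0$ at $\sigma^2=N_0/\rho$. Its critical points thus correspond to fixed points, and $\mathcal F$ decreases on $(0,\rho_*]$. If the fixed point is unique, then $\rho_*$ is the unique minimizer.

**Definition 2.** Let $0<\kappa<1$. The system is *$\kappa$-regular* if

1. $T(\sigma^2)-\sigma_*^2\le\kappa(\sigma^2-\sigma_*^2)$ for all $\sigma^2\ge\sigma_*^2$, and
2. $\mathcal F(\rho_*+d)-\mathcal F(\rho_*)\ge\frac{1-\kappa}4\min\{d,d^2\}$ for all $d\ge0$.

The next lemma relates this condition to the thresholds $\beta^{\min}=1/\sup\Psi'$ and $\beta^{\max}=1/\sup(\Psi(\sigma^2)/\sigma^2)$ used in [1]. It is proved in Appendix A.

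**Lemma 1.**

1. If $\beta\le\kappa\beta^{\min}$, the system is $\kappa$-regular for every $N_0>0$. Every input law has $\beta^{\min}\ge1/4$.
2. Fix a law of $X$ with finite support and $\beta<\beta^{\max}$. There is one $\kappa<1$ for which the system is $\kappa$-regular for all sufficiently small $N_0$.
3. If $\beta\Psi'(\sigma_*^2)<1$ and $\rho_*$ is the unique minimizer of $\mathcal F$, the system is $\kappa$-regular for some $\kappa<1$.

### B. AMPI Computes the Exact Likelihood

For a set $\mathcal A$ of users, let $p_{\mathcal A}(\mathbf y\mid\mathbf x')$ be the density of $\mathbf y$ given $\mathbf H$ and $\mathbf x_{\mathcal A}=\mathbf x'$, with all other users integrated out. Both applications rest on the following theorem, proved in Appendix B.

**Theorem 2.** For every $\beta_0\ge1$ there are $a,Q_0,N_1>0$ with the following property. Let $N\ge N_1$, $\beta\in[1/\beta_0,\beta_0]$, $K=N^a$, $t\le\log K$, and
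$$\mathbb E\exp\big(|X-\mathbb EX|/(K\sqrt{N_0})\big)\le2 .$$
Suppose that $Q\ge Q_0$, that $1/K\le\lambda\le\delta\le Q^{-40}$, and that
$$\mathcal F(\rho)-\mathcal F(\rho_t)\ge\lambda(\rho-\rho_t-\delta)\quad\text{for all }\rho>0.\tag{3}$$
Fix $\mathcal A$ with $|\mathcal A|\le Q$. With probability at least $1-e^{-Q}$, there is a number $c_{\mathcal A}$ such that
$$\sup_{\|\mathbf x'-\mathbf x_{\mathcal A}\|\le Q\sqrt{N_0}}\Big|\log p_{\mathcal A}(\mathbf y\mid\mathbf x')+\frac{\|\mathbf z^t_{\mathcal A}-\mathbf x'\|^2}{\gamma_t^2}-c_{\mathcal A}\Big|\le\frac1Q .\tag{4}$$

## IV. Application 1: Massive MIMO

### A. Individually and Jointly Optimal Data Detection

Let $2\le|\mathcal O|<\infty$. Denote by $P_*$ the minimum error probability for detecting $S$ from the scalar observation $X+\sigma_*Z$. The main result is proved in Appendix C.

**Theorem 3.** For every $\beta_0\ge1$ and $\kappa\in(0,1)$ there are $a,c,C_*,N_1>0$, with $C_*c\le a/2$, such that the following holds. Let $N\ge N_1$, $\beta\in[1/\beta_0,\beta_0]$, and $\log N\le R\le N^c$. Suppose that the system is $\kappa$-regular and
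$$\mathbb E\exp\Big(\frac{|X-\mathbb EX|}{R\sqrt{N_0}}\Big)\le2,\qquad\min_{s\in\mathcal O}\mathbb P(S=s)\ge e^{-R}.\tag{5}$$
Run AMPI for $t$ iterations, where $C_*\log R\le t\le a\log N$.

**(a)** With probability at least $1-e^{-R^5}$,
$$\max_{|\mathcal A|\le R}\ \max_{\mathbf s'\in\mathcal O^{\mathcal A}}\left|\log\frac{\mathbb P(\mathbf s_{\mathcal A}=\mathbf s'\mid\mathbf y,\mathbf H)}{\prod_{\ell\in\mathcal A}\pi(s'_\ell\mid z_\ell^t,\gamma_t)}\right|\le\frac1R.\tag{6}$$

**(b)** For every $\ell$,
$$\mathbb P(\hat s_\ell\ne s_\ell)\le\Big(1+\frac1R\Big)\mathbb P(\hat s_\ell^{\rm IO}\ne s_\ell).$$
Both probabilities lie in $[(1-1/R)P_*,(1+1/R)P_*]$.

**(c)** The vector error probability satisfies
$$\mathbb P(\hat{\mathbf s}\ne\mathbf s)\le\Big(1+\frac1R\Big)\mathbb P(\hat{\mathbf s}^{\rm JO}\ne\mathbf s).$$

**Remark 1.** For a fixed input law with an exponential moment and large $N$, condition (5) holds with $R=N^c$ for all $N_0\ge N^{-c}$. It also holds in this range for a fixed constellation with Gaussian input noise of variance at most $N_0$. In that example, with $\beta<1/4$, the bound $\Psi(\sigma^2)\le\sigma^2$ gives $\sigma_*^2\le N_0/(1-\beta)$. Hence $P_*$ is exponentially small in $1/N_0$.

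**Remark 2.** Part (b) replaces the conditional limit formula of [1, Thm. 5] by a formula with relative accuracy. Part (c) shows that, within the scope of the theorem, AMPI achieves exact recovery whenever any detector does. For polylogarithmic SNR one may take $R$ polylogarithmic, and $O(\log\log N)$ iterations suffice.

### B. The SNR Range

The next lemma, proved in Appendix D, shows that a polynomial restriction on the SNR is necessary for part (a).

**Lemma 4.** Take equiprobable 16-QAM without input noise, a fixed $\beta<1/4$, and $0<N_0\le N^{-1/2}$. For every choice of $t=t(N)$, the left side of (6), restricted to $|\mathcal A|=1$, tends to infinity in probability.

## V. Application 2: Compressive Sensing

Theorem 3 applies to support recovery by taking $S$ to be the activity indicator. The following consequence of Theorem 2 covers general, possibly continuous, $S$ and does not need strict stability. It is analogous to the real-valued results of [11] and is proved in Appendix E.

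**Theorem 5.** Fix $\beta$, $N_0>0$, and a law of $(S,X)$ with $\mathbb Ee^{u|X|}<\infty$ for some $u>0$. If $\rho_*$ is the unique minimizer of $\mathcal F$, in particular if the fixed point is unique, then
$$\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb E\big\|\mathbb P((s_\ell,x_\ell)\in\cdot\mid\mathbf y,\mathbf H)-\pi(\cdot\mid z_\ell^t,\gamma_t)\big\|_{\rm TV}=0.$$

Decisions based on the AMPI output therefore attain the Bayes risk asymptotically for every bounded entrywise loss. For the 0–1 loss, this is the conclusion of [1, Thm. 6] for every $\epsilon>0$.

## VI. Conclusion

For regular systems, AMPI is individually and jointly optimal up to a vanishing relative loss, including at polynomially large SNR. No replica assumption is needed. The exponents produced by the proof are small, so the results do not give numerical guarantees at practical dimensions. The largest admissible SNR exponent in Theorem 3 remains open.

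## Appendix A: Proof of Lemma 1

Suppose first that
$$|T(\sigma^2)-\sigma_*^2|\le\kappa|\sigma^2-\sigma_*^2|\quad\text{for all }\sigma^2>0.\tag{7}$$
The first condition of Definition 2 is then immediate. Also,
$$\mathcal F'(\rho_*+d)\ge(1-\kappa)\Big(\frac1{\rho_*}-\frac1{\rho_*+d}\Big)\ge(1-\kappa)\frac d{1+d},$$
and integration gives the second.

In case 1, (7) follows from $0\le T'\le\kappa$. Since $\mathsf G\le\sigma^2\mathbb E[|Z|^2\mid X+\sigma Z]$, identity (2) gives
$$\Psi'(\sigma^2)\le2\sigma^{-4}\mathbb E\mathsf G^2\le2\mathbb E|Z|^4=4.$$

In case 2, $\mathsf G$ is bounded and $\Psi$ is exponentially small in $\sigma^{-2}$, so $\Psi'(\sigma^2)\to0$ as $\sigma\to0$. Put $\kappa_0=\beta/\beta^{\max}$ and $\kappa=(1+\kappa_0)/2$. Choose $v_0$ with $T'\le\kappa$ on $(0,v_0]$. We have $\sigma_*^2\le N_0/(1-\kappa_0)$, so (7) holds on $(0,v_0]$ for small $N_0$. For $\sigma^2>v_0$ and small $N_0$, we have $0\le T(\sigma^2)-\sigma_*^2\le\kappa_0\sigma^2\le\kappa(\sigma^2-\sigma_*^2)$.

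In case 3, the ratio $(T(\sigma^2)-\sigma_*^2)/(\sigma^2-\sigma_*^2)$ extends continuously to $[\sigma_*^2,\infty)$. It is below one there and vanishes at infinity. Moreover, $\mathcal F''(\rho_*)>0$ and $\mathcal F(\rho)\ge\rho-1-\log\rho$. Both conditions follow by compactness. ∎

## Appendix B: Proof of Theorem 2

### A. Proof Outline

AMPI commutes with translation and scaling, so we assume $\mathbb EX=0$ and $N_0=1$. Then $1\le\sigma_k\le CK$.

Constants $C$ depend only on $\beta_0$ and may change between occurrences. We choose $a$ last, so small that each of the finitely many powers $K^C$ below is at most $N^{1/200}$. An event is *overwhelming* if its complement has probability at most $Ce^{-K}$.

We use the following standard facts.

- If $Y$ has density $p$ and $q$ is another probability density, Markov's inequality gives
$$\mathbb P\big(\log(q(Y)/p(Y))>u\big)\le e^{-u}.\tag{8}$$
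- For martingale differences $d_j$ and $p\ge2$, Burkholder's inequality gives $\|\sum d_j\|_p\le Cp(\sum\|d_j\|_p^2)^{1/2}$.
- Pisier's inequality gives $\|f(\mathbf g)-\mathbb Ef\|_p\le C\sqrt p\,\big\|\|\nabla f(\mathbf g)\|\big\|_p$.
- If $\mathbb P(\mathbf g\in\mathcal B)\ge1/2$, Gaussian isoperimetry gives $\mathbb P(\operatorname{dist}(\mathbf g,\mathcal B)>u)\le e^{-u^2}$.

Fix $\mathcal A$ with $|\mathcal A|\le K$ and put $N'=N-|\mathcal A|$. Deleting these users gives the *reduced system* $\tilde{\mathbf y}=\tilde{\mathbf H}\tilde{\mathbf x}+\mathbf n$. Run Algorithm 1 on it with the same $\gamma_1$, and mark its iterates with tildes. They are independent of $(\mathbf H_{\mathcal A},\mathbf x_{\mathcal A})$.

The first two lemmas do not use (3).

**Lemma 6.** With overwhelming probability, each of the following is at most $N^{-1/5}$:
$$|\gamma_t^2-\sigma_t^2|,\quad\Big|\frac{\|\tilde{\mathbf r}^t\|^2}M-\sigma_t^2\Big|,\quad\Big|\frac{\mathbf n^{\rm H}\tilde{\mathbf r}^t}M-1\Big|,\quad\Big|\frac{\|\mathbf n\|^2}M-1\Big|,$$
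$$\|\mathbf H_{\mathcal A}^{\rm H}\mathbf H_{\mathcal A}-\mathbf I\|,\qquad\|\mathbf z_{\mathcal A}^t-\mathbf x_{\mathcal A}-\mathbf H_{\mathcal A}^{\rm H}\tilde{\mathbf r}^t\|.$$

**Lemma 7.** Fix $\nu\in[1/2,1]$. Let $\iota_\nu=\log[p(\tilde{\mathbf y}\mid\tilde{\mathbf x},\tilde{\mathbf H})/p(\tilde{\mathbf y}\mid\tilde{\mathbf H})]$ be the information density of the reduced system with noise variance $\nu$. With overwhelming probability,
$$\Big|\frac{\iota_\nu}M-\min_{\rho>0}\{\mathcal F(\rho)-(1-\nu)\rho-\log\nu\}\Big|\le K^CN^{-1/64}.$$

Now define
$$\hat{\mathbf n}=\tilde{\mathbf r}^t/\sigma_t^2,\qquad V=1-\rho_t,\qquad\mathcal T=\{\mathbf w\in\mathbb C^M:|\|\mathbf w\|^2/M-V|\le\delta\}.$$
Let $\mu$ be the conditional law of $\mathbf n-\hat{\mathbf n}$ given the reduced data $(\tilde{\mathbf y},\tilde{\mathbf H})$.

**Lemma 8.** Under the hypotheses of Theorem 2, with probability at least $1-Ce^{-K/2}$ the reduced data satisfy $\|\hat{\mathbf n}\|^2\le2M$, $\mu(\mathcal T^c)\le e^{-K/2}$, and
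$$\sup_{\|\mathbf b\|=1}\mu\big(\operatorname{Re}\mathbf b^{\rm H}\mathbf w>4\sqrt{\delta M}\big)\le3e^{-K/2}.\tag{9}$$

The exact likelihood is a Laplace transform of $\mu$ in the random directions $\mathbf H_{\mathcal A}$. Subsection E uses (9) to show that its logarithm is nearly quadratic.

### B. Proof of Lemma 6

*Step 1: The denoiser.* Let $Z'=(z-X)/\gamma$ under $\pi(\cdot\mid z,\gamma)$. If the prior satisfies $\mathbb P(|X|\le B)\ge1/2$, then
$$\pi(|z-X|>u\mid z,\gamma)\le2\exp\big(((|z|+B)^2-u^2)/\gamma^2\big).\tag{10}$$
For $\gamma\ge1$, the $p$th posterior moment of $|Z'|$ is thus at most $C_p(1+|z|+B)^p$. We may take $B=2K$.

The functions $(z-\mathsf F)/\gamma$ and $\mathsf G/\gamma^2$ are polynomials in posterior moments of $(Z',\bar Z')$. The operators $\gamma\partial_{\operatorname{Re}z}$, $\gamma\partial_{\operatorname{Im}z}$, and $\gamma\partial_\gamma$ preserve this class. Consequently, $\mathsf F$, $\mathsf G$, and their derivatives of order at most three are bounded by $(K+|z|)^C$ for $1\le\gamma\le K^2$.

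With gradients taken in $(z,\gamma)$, set
$$D=\|\nabla\mathsf F\|+\gamma\|\nabla(\mathsf G/\gamma^2)\|+\|\nabla\mathsf G\|/\gamma.$$
If $z=X+\gamma Z$, a posterior sample of $Z'$ is unconditionally $\mathcal{CN}(0,1)$. The inequalities of Hölder and Jensen therefore give
$$\mathbb E\,D(X+\gamma Z,\gamma)^4\le C,\tag{11}$$
uniformly over the prior and $\gamma$. Finally, the Wirtinger derivative of $\mathsf F$ is $\partial\mathsf F/\partial z=\mathsf G/\gamma^2$.

*Step 2: One Gaussian representation for both runs.* For either the full or the reduced run, let $\mathbf q^k$ and $\mathbf v^k$ be the restrictions of $\hat{\mathbf x}^k-\mathbf x$ and $\mathbf z^k-\mathbf x$ to $\mathcal A^c$. For the full run, put
$$\mathbf u^k=\mathbf x_{\mathcal A}-\hat{\mathbf x}_{\mathcal A}^k,\qquad\mathbf n^k=\mathbf n+\mathbf H_{\mathcal A}\mathbf u^k,\qquad o_k=\sum_{\ell\in\mathcal A}\mathsf G(z_\ell^k,\gamma_k).$$
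For the reduced run, put $\mathbf n^k=\mathbf n$ and $o_k=0$. Both runs satisfy
$$\mathbf v^k=\mathbf q^k+\tilde{\mathbf H}^{\rm H}\mathbf r^k,\qquad\mathbf r^k=\mathbf n^k-\tilde{\mathbf H}\mathbf q^k+\frac{\gamma_k^2-1}{\gamma_{k-1}^2}\mathbf r^{k-1},$$
where the last term is absent for $k=1$.

Condition on $(\mathbf x,\mathbf n,\mathbf H_{\mathcal A})$, and let $\mathbf W=\sqrt M\tilde{\mathbf H}$. Apply Gram–Schmidt to the vectors $\mathbf r^k$ of both runs, and separately to their vectors $\mathbf q^k$, in the order of computation. If a vector is already in the current span, add a measurably chosen new orthonormal vector. This gives matrices $\mathbf A$ and $\mathbf B$, each with $2t$ orthonormal columns $\mathbf a_i$ and $\mathbf b_j$. Reveal $\mathbf W^{\rm H}\mathbf a_i$ and $\mathbf W\mathbf b_j$ as the columns are created.

When $\mathbf b_j$ is created, let $\mathbf P$ project onto the existing $\mathbf a_i$, and set $\boldsymbol\Phi_j=(\mathbf I-\mathbf P)\mathbf W\mathbf b_j+\mathbf P\mathbf g$ with a fresh $\mathbf g$. Define $\boldsymbol\Gamma_i$ symmetrically from $\mathbf W^{\rm H}\mathbf a_i$. The unrevealed block of $\mathbf W$ is conditionally standard Gaussian. Hence the matrices $\boldsymbol\Phi$ and $\boldsymbol\Gamma$ with these columns are independent and standard Gaussian, and are independent of $(\mathbf x,\mathbf n,\mathbf H_{\mathcal A})$.

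Set $E_{ij}=\mathbf a_i^{\rm H}\boldsymbol\Phi_j$ if $\mathbf a_i$ precedes $\mathbf b_j$, and $E_{ij}=\boldsymbol\Gamma_i^{\rm H}\mathbf b_j$ otherwise. Each $E_{ij}$ is $\mathcal{CN}(0,1)$. In both cases,
$$\mathbf a_i^{\rm H}\mathbf W\mathbf b_j=\mathbf a_i^{\rm H}\boldsymbol\Phi_j+\boldsymbol\Gamma_i^{\rm H}\mathbf b_j-E_{ij}.$$
The components of $\mathbf W\mathbf B$ and $\boldsymbol\Phi$ orthogonal to $\mathbf A$ agree, and symmetrically on the other side. Therefore
$$\mathbf W\mathbf B=\boldsymbol\Phi+\mathbf A(\boldsymbol\Gamma^{\rm H}\mathbf B-\mathbf E),\qquad\mathbf W^{\rm H}\mathbf A=\boldsymbol\Gamma+\mathbf B(\boldsymbol\Phi^{\rm H}\mathbf A-\mathbf E^{\rm H}).\tag{12}$$

Put $\boldsymbol\alpha^k=\mathbf A^{\rm H}\mathbf r^k/\sqrt M$ and $\boldsymbol\omega^k=\mathbf B^{\rm H}\mathbf q^k/\sqrt M$. Define remainders by
$$\mathbf v^k=\boldsymbol\Gamma\boldsymbol\alpha^k+\boldsymbol\xi^k,\qquad\mathbf r^k=\mathbf n^k-\boldsymbol\Phi\boldsymbol\omega^k+\boldsymbol\zeta^k.\tag{13}$$
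Let $\boldsymbol\psi_j^{\rm T}$ be the rows of $\boldsymbol\Gamma$. For a point $(\boldsymbol\alpha,\gamma,\boldsymbol\xi)$, a subscript $j$ denotes evaluation at $(x_j+\boldsymbol\psi_j^{\rm T}\boldsymbol\alpha+\xi_j,\gamma)$. With $j$ ranging over $\mathcal A^c$, define
$$\mathcal Q=(\mathsf F_j-x_j)_j,\qquad\mathcal G=\frac1M\sum_j\mathsf G_j,\qquad\mathcal S=\frac1{\sqrt M}\sum_j\Big(\bar{\boldsymbol\psi}_j(\mathsf F_j-x_j)-\boldsymbol\alpha\frac{\mathsf G_j}{\gamma^2}\Big).$$
Evaluated at $(\boldsymbol\alpha^k,\gamma_k,\boldsymbol\xi^k)$, these maps give $\mathbf q^{k+1}=\mathcal Q$ and $\gamma_{k+1}^2=1+\mathcal G+o_k/M$. Substituting (12) into the recursion yields the exact identities
$$\boldsymbol\xi^k=\mathbf B\Big[\frac{\boldsymbol\Phi^{\rm H}\mathbf n^k+(M\mathbf I-\boldsymbol\Phi^{\rm H}\boldsymbol\Phi)\boldsymbol\omega^k+\boldsymbol\Phi^{\rm H}\boldsymbol\zeta^k}{\sqrt M}-\mathbf E^{\rm H}\boldsymbol\alpha^k\Big],\tag{14}$$
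$$\boldsymbol\zeta^{k+1}=\mathbf A\Big[\mathbf E\boldsymbol\omega^{k+1}-\mathcal S(\boldsymbol\alpha^k,\gamma_k,\boldsymbol\xi^k)+\frac{o_k\boldsymbol\alpha^k}{\gamma_k^2\sqrt M}\Big].\tag{15}$$
In both runs, $\boldsymbol\zeta^1=\mathbf A[\mathbf E\boldsymbol\omega^1+\boldsymbol\Gamma^{\rm H}\tilde{\mathbf x}/\sqrt M]$.

*Step 3: Uniform estimates.* Gaussian and exponential tail bounds show that the following statements are overwhelming.

- $\|\mathbf E\|$, all $|x_j|$, and all $\|\boldsymbol\psi_j\|$ are at most $K^C$.
- The Gram matrix of $[\mathbf n,\sqrt M\mathbf H_{\mathcal A},\boldsymbol\Phi]$ is within $K^C\sqrt M$ of $M\mathbf I$.
- $|\mathbf h_\ell^{\rm H}\tilde{\mathbf r}^k|\le K\|\tilde{\mathbf r}^k\|/\sqrt M$ for all $\ell\in\mathcal A$ and $k\le t$.

We also need a uniform law of large numbers. Consider a function $f(x,\boldsymbol\psi;\boldsymbol\alpha,\gamma)$ with $\|\boldsymbol\alpha\|\le K^2$ and $1\le\gamma\le K^2$. Suppose that $f$ and its Lipschitz constant in $(\boldsymbol\alpha,\gamma)$ are bounded by $(K+|x|+\|\boldsymbol\psi\|)^C$. Then, overwhelmingly,
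$$\sup_{\boldsymbol\alpha,\gamma}\Big|\sum_j\big(f(x_j,\boldsymbol\psi_j;\boldsymbol\alpha,\gamma)-\mathbb Ef\big)\Big|\le K^C\sqrt N.\tag{16}$$
Indeed, Burkholder's inequality with $p=K^2$ gives this at one parameter value with failure probability $e^{-K^2}$. A $1/N$-net has at most $e^{Ct\log N}\le e^K$ points, and the Lipschitz bound extends the estimate from the net. We impose (16) for the finitely many function families used below, coordinatewise for vector-valued ones. The rest of the proof is deterministic.

Gaussian integration by parts shows that $\mathcal S(\boldsymbol\alpha,\gamma,\mathbf 0)$ has mean zero for every fixed $(\boldsymbol\alpha,\gamma)$. So do its derivatives in these parameters. By (16), they are all bounded by $K^C$.

Call a point *matched* if $\|\boldsymbol\alpha\|=\gamma=\sigma_k$ and $\boldsymbol\xi=\mathbf 0$. At matched points, (16) shows that
$$\|\mathcal Q\|^2/M\ \text{ and }\ \mathcal G\ \text{ both equal }\ \sigma_{k+1}^2-1+O(K^CN^{-1/2}).\tag{17}$$
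For a constant $C_2$ to be fixed in Step 4, define
$$\mathcal D_k=\big\{\gamma\ge1,\ \ |\|\boldsymbol\alpha\|-\sigma_k|+|\gamma-\sigma_k|\le N^{-1/4},\ \ \|\boldsymbol\xi\|\le2K^{C_2}\big\}.$$
By (11) and (16), $M^{-1}\sum D_j^4\le C$ at matched points. Moving from the nearest matched point to a point of $\mathcal D_k$ changes this average by at most $K^C(N^{-1/4}+\|\boldsymbol\xi\|/\sqrt N)\le1$. Also, $M^{-1}\sum|\boldsymbol\psi_j^{\rm T}\mathbf b|^4\le C$ for all unit vectors $\mathbf b$.

Write $h=\|d\boldsymbol\alpha\|+|d\gamma|$. The differentials on $\mathcal D_k$ satisfy
$$\begin{aligned}
\|d\mathcal S\|&\le C_1\|d\boldsymbol\xi\|+K^Ch,\\
\|d\mathcal Q\|&\le C\sqrt M\,h+K^C\|d\boldsymbol\xi\|,\\
|d\mathcal G|&\le C\sigma_k\big(h+\|d\boldsymbol\xi\|/\sqrt M\big).
\end{aligned}\tag{18}$$
The last two bounds follow from the fourth-moment bounds by Cauchy–Schwarz. For the first, the $\boldsymbol\xi$-differential paired with a unit vector $\mathbf b$ is at most
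$$M^{-1/2}\sum_jD_j\big(|\boldsymbol\psi_j^{\rm T}\mathbf b|+\|\boldsymbol\alpha\|/\gamma\big)|d\xi_j|\le C_1\|d\boldsymbol\xi\|.$$
The parameter derivative of $\mathcal S$ differs from its value at $\boldsymbol\xi=\mathbf 0$ by at most $K^CM^{-1/2}\sum|\xi_j|\le K^C$. Note that $C_1$ does not depend on $C_2$.

*Step 4: The reduced run.* Omit tildes in this step, and put $m_k=|\|\boldsymbol\alpha^k\|-\sigma_k|+|\gamma_k-\sigma_k|$. Step 3 gives $m_1\le K^CN^{-1/2}$ and $\|\boldsymbol\xi^1\|+\|\boldsymbol\zeta^1\|\le K^{C'}$, with $C'$ independent of $C_2$.

Suppose that the $k$th point lies in $\mathcal D_k$. By (17) and (18),
$$\Big|\sqrt{1+\|\boldsymbol\omega^{k+1}\|^2}-\sigma_{k+1}\Big|\le Cm_k+K^CN^{-1/2},\qquad|\gamma_{k+1}^2-\sigma_{k+1}^2|\le C\sigma_km_k+K^CN^{-1/2}.$$
In particular, $\|\boldsymbol\omega^{k+1}\|\le\sigma_1+1$. Equation (15) gives $\|\boldsymbol\zeta^{k+1}\|\le C_1\|\boldsymbol\xi^k\|+K^{C'}$. By (13) and the Gram estimate,
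$$\|\boldsymbol\alpha^{k+1}\|=\sqrt{1+\|\boldsymbol\omega^{k+1}\|^2}+O(K^CN^{-1/2})\le\sigma_1+1.$$
Using (14) and enlarging $C'$, still independently of $C_2$, we obtain
$$\|\boldsymbol\xi^{k+1}\|\le2C_1\|\boldsymbol\xi^k\|+K^{C'},\qquad m_{k+1}\le C\frac{\sigma_k}{\sigma_{k+1}}m_k+K^CN^{-1/2}.$$

Because $t\le\log K$, the first recursion gives $\|\boldsymbol\xi^k\|\le K^{C_2}$ for a constant $C_2$ determined by $C_1$ and $C'$. Fix this $C_2$. In the second recursion, the ratios telescope to at most $\sigma_1\le CK$. Hence $m_k\le K^CN^{-1/2}$, which closes the induction.

This proves the claim about $\|\tilde{\mathbf r}^t\|$. The claim about $\mathbf n^{\rm H}\tilde{\mathbf r}^t$ follows from (13) and the Gram estimate.

*Step 5: Comparing the runs.* Let $\Delta$ denote the full run minus the reduced run, and put
$$d_k=\|\Delta\mathbf r^k\|+\sqrt M|\Delta\gamma_k|,\qquad e_k=\|\Delta\boldsymbol\xi^k\|,\qquad J_k=d_k+N^{1/4}e_k.$$
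By Steps 3 and 4, we can fix $C_3$ such that $\|\mathbf x_{\mathcal A}+\mathbf H_{\mathcal A}^{\rm H}\tilde{\mathbf r}^k\|+1\le K^{C_3}$ for all $k\le t$. We prove inductively that $\|\mathbf z_{\mathcal A}^k\|\le K^{C_3}$ and $J_k\le K^{C_4}$, for a suitable $C_4$.

These bounds imply $\|\mathbf u^{k+1}\|+o_k\le K^C$. They also imply that the segment between the $k$th points of the two runs lies in $\mathcal D_k$. Equations (13)–(15) and (18) then give, in order,
$$\begin{aligned}
\|\Delta\mathbf q^{k+1}\|&\le Cd_k+K^Ce_k,\\
\|\Delta\boldsymbol\zeta^{k+1}\|&\le Ce_k+K^CN^{-1/2}(1+d_k),\\
d_{k+1}&\le C(\sigma_k/\sigma_{k+1})d_k+K^C(1+e_k),\\
e_{k+1}&\le Ce_k+K^CN^{-1/2}(1+d_k).
\end{aligned}$$
The last line uses $\|\boldsymbol\Phi^{\rm H}\mathbf H_{\mathcal A}\|\le K^C$. Thus
$$J_{k+1}\le C(\sigma_k/\sigma_{k+1})J_k+K^C,$$
with constants independent of $C_4$. Initially, $\Delta\mathbf q^1=\mathbf 0$, $\Delta\boldsymbol\zeta^1=\mathbf 0$, and $J_1\le K^C$. Telescoping as before determines $C_4$.

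It follows that $\|\Delta\boldsymbol\omega^k\|\le K^CN^{-1/2}$ and $\|\Delta\boldsymbol\zeta^k\|\le K^CN^{-1/4}$ at each new step. By (13),
$$\mathbf z^k_{\mathcal A}-\mathbf x_{\mathcal A}-\mathbf H_{\mathcal A}^{\rm H}\tilde{\mathbf r}^k=(\mathbf H_{\mathcal A}^{\rm H}\mathbf H_{\mathcal A}-\mathbf I)\mathbf u^k-\mathbf H_{\mathcal A}^{\rm H}\boldsymbol\Phi\,\Delta\boldsymbol\omega^k+\mathbf H_{\mathcal A}^{\rm H}\Delta\boldsymbol\zeta^k.$$
The right side has norm at most $K^CN^{-1/4}\le N^{-1/5}$. This gives the bound on $\mathbf z_{\mathcal A}^k$, including at $k=1$, and closes the induction. The claim about $\gamma_t$ follows from the bounds on $m_t$ and $d_t$. The two remaining claims are part of the Gram estimate. ∎

### C. Proof of Lemma 7

Rescaling $X$ by $\nu^{-1/2}$ reduces the claim to $\nu=1$. Consider the first $m\le M$ measurements of the reduced system, together with $\sqrt\tau\tilde{\mathbf x}+\mathbf g$, where $0\le\tau\le3$. Call these observations $Y$. All densities are conditional on the matrix.

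Let $\iota(m,\tau)$ be the information density and $I(m,\tau)$ its mean. In this subsection, $\mathbf w$ is $\tilde{\mathbf x}$ minus its posterior mean, $\mathbf w'$ is a conditionally independent copy, and $e(m,\tau)=\mathbb E\|\mathbf w\|^2/M\le CK^2$. By (2), $\partial_\tau I=Me$, and $e$ is nonincreasing in $\tau$.

*Step 1: Concentration.* We claim that for $p\ge2$,
$$\|\iota-I\|_p\le Cp^4K^2\sqrt N.\tag{19}$$
Reveal $\mathbf n$ first, and then the triples $(x_j,g_j,\mathbf h_j)$. Since $\nabla_{\mathbf n}\iota=2(\mathbb E[\mathbf n\mid Y,\tilde{\mathbf H}]-\mathbf n)$, Pisier's inequality bounds the first martingale increment by $Cp\sqrt N$ in $L^p$.

Put $\iota_j=\log[p(Y\mid x_j)/p(Y)]$. The difference $\iota-\iota_j$ is the information density with user $j$ deleted, so it does not depend on the $j$th triple. The $j$th increment therefore has norm at most $2\|\iota_j\|_p$.

By (8), both $-\iota_j$ and $\log[p(Y\mid x_j=0)/p(Y)]$ have upper tails bounded by $e^{-u}$. Jensen's inequality gives
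$$\log\frac{p(Y\mid x_j)}{p(Y\mid x_j=0)}\le|x_j|^2(\|\mathbf h_j\|^2+\tau)+2|x_j|\big(|\mathbf h_j^{\rm H}\mathbf m_j|+\sqrt\tau|g_j|\big).$$
Here $\mathbf m_j$ is the posterior mean of $\mathbf n$ with user $j$ deleted. It is independent of $\mathbf h_j$, and the moments of its norm are bounded by those of $\|\mathbf n\|$. Hence $\|\iota_j\|_p\le Cp^3K^2$, and Burkholder's inequality proves (19).

*Step 2: Overlaps.* Fix $m$, write $e=e(m,\tau)$, and define
$$\Delta(\tau)=\mathbb E\big|\|\mathbf w\|^2/M-e\big|+\mathbb E|\operatorname{Re}\mathbf w^{\rm H}\mathbf w'|/M.$$
By (2) and Cauchy–Schwarz, the second term has integral at most $K^CN^{-1/2}$ over $[0,2]$.

For the first term, add an observation $\sqrt\epsilon\tilde{\mathbf x}+\mathbf g'$. Let $J$ be the resulting increase in information density. By sufficiency, $\iota+J$ has the law of $\iota(m,\tau+\epsilon)$. Thus $\mathbb EJ\ge\epsilon Me(m,\tau+\epsilon)$, and (19) gives $\mathbb E|J-\mathbb EJ|\le K^C\sqrt N$.

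Apply (8) to the new observation, taking for $q$ the unit-covariance Gaussian density with the same conditional mean. We obtain
$$J=\epsilon\|\mathbf w\|^2+2\sqrt\epsilon\operatorname{Re}\mathbf w^{\rm H}\mathbf g'+U,\qquad\mathbb EU_+\le1.$$
Consequently,
$$\mathbb E\big(e-\|\mathbf w\|^2/M\big)_+\le e(m,\tau)-e(m,\tau+\epsilon)+K^C/(\epsilon\sqrt N).$$
The left side is half the mean absolute deviation. Integrating and taking $\epsilon=N^{-1/4}$ gives
$$\int_0^2\Delta(\tau)\,d\tau\le K^CN^{-1/4}.\tag{20}$$

*Step 3: One more measurement.* Let $f$ be the conditional density of the centered next measurement, given the current data and the next row. Let $f_0$ be the $\mathcal{CN}(0,1+e)$ density. Then
$$\varepsilon_m(\tau):=I(m+1,\tau)-I(m,\tau)-\log(1+e)$$
is the expected difference of their differential entropies.

Averaging over the row, the mean squared difference of their characteristic functions at frequency $\omega$ is
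$$e^{-2v}\,\mathbb E\Big[\exp(-v\|\mathbf w-\mathbf w'\|^2/M)-2\exp(-v(\|\mathbf w\|^2/M+e))+\exp(-2ve)\Big],$$
where $v=|\omega|^2/4$. This is at most $Cv\exp(-2v)\Delta$. Plancherel's identity gives $\mathbb E\int|f-f_0|^2\le C\Delta$.

Both densities are at most one, and $u\log u$ is Hölder continuous of order $3/4$ on $[0,1]$. Hölder's inequality with exponents $8$, $2$, and $8/3$ now gives
$$|\varepsilon_m|\le C\,\mathbb E\!\int|f-f_0|^{3/4}\le C\Delta^{1/8}\Big(\mathbb E\!\int(f+f_0)(1+|u|^2)\Big)^{1/2}\Big(\int_{\mathbb C}(1+|u|^2)^{-4/3}\Big)^{3/8}.$$
By (20), $\int_0^2|\varepsilon_m(\tau)|\,d\tau\le K^CN^{-1/32}$.

*Step 4: Interpolation.* Let $\eta=N^{-1/64}$, and draw $\tau_M$ uniformly from $[0,\eta]$. For $m=M-1,\dots,0$, put
$$e_m=e(m,\tau_{m+1}),\qquad\tau_m=\tau_{m+1}+\theta_m/M.$$
We use either a constant $\theta_m=\rho\in(0,1]$ or the choice $\theta_m=1/(1+e_m)$. In both cases the map $\tau_{m+1}\mapsto\tau_m$ has slope at least one. Every $\tau_m$ thus lies in $[0,2]$ and has density at most $1/\eta$. Moreover,
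$$I(m+1,\tau_{m+1})-I(m,\tau_m)=\log(1+e_m)-\theta_me_m+O\big(|\varepsilon_m(\tau_{m+1})|+e_m-e(m,\tau_{m+1}+1/M)\big).$$
The mean of the error term is at most $K^CN^{-1/32}/\eta=K^C\eta$. Sum over $m$ and use $I(0,\tau)=N'i(\tau)$. With $\bar\theta=M^{-1}\sum\theta_m$, this gives
$$\frac{I(M,0)}M=\mathbb E\Big[\beta\,i(\bar\theta)+\frac1M\sum_m\big(\log(1+e_m)-\theta_me_m\big)\Big]+O(K^C\eta).$$

We have $\log(1+e)-\theta e\le\theta-1-\log\theta$, with equality at $\theta=1/(1+e)$. The minimum of $\mathcal F$ is attained in $(0,1]$, so the constant choice bounds the expectation above by $\min\mathcal F$. For the second choice, convexity of $\theta-1-\log\theta$ bounds it below by $\mathbb E\mathcal F(\bar\theta)\ge\min\mathcal F$. Applying (19) with $p=K$ completes the proof. ∎

### D. Proof of Lemma 8

Let $\mathbf w=\mathbf n-\hat{\mathbf n}$. By Lemma 6, overwhelmingly $\|\hat{\mathbf n}\|^2\le2M$ and $\|\mathbf w\|^2/M=V+O(N^{-1/5})$. In particular, $\mathbf w\in\mathcal T$.

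Introduce an auxiliary observation $\mathbf v=\sqrt\lambda\mathbf w+\mathbf g$, and let $f$ be its density given the reduced data. Revealing $\mathbf v$ is equivalent to revealing $\sqrt\lambda\mathbf n+\mathbf g$, which lowers the noise variance to $\nu=1/(1+\lambda)$. By sufficiency and the chain rule, $\log[\phi(\mathbf g)/f(\mathbf v)]=\iota_\nu-\iota_1$.

Since $1-\nu\le\lambda$, Lemma 7 and (3) give, overwhelmingly,
$$\iota_\nu-\iota_1\ge\lambda M(V-\delta-\lambda/2)-K^CN^{63/64}.$$
As $\lambda\delta\ge K^{-2}$, it follows that, overwhelmingly,
$$\log\frac{f(\mathbf v)}{\phi(\mathbf v)}=\lambda\|\mathbf w\|^2+2\sqrt\lambda\operatorname{Re}\mathbf g^{\rm H}\mathbf w-(\iota_\nu-\iota_1)\le4\lambda\delta M.\tag{21}$$
Call the reduced data *good* if $\|\hat{\mathbf n}\|^2\le2M$ and the conditional probability that (21) or $\mathbf w\in\mathcal T$ fails is at most $e^{-K/2}$. By Markov's inequality, the data are good with probability at least $1-Ce^{-K/2}$.

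Fix good data and a unit vector $\mathbf b$, and put $m=\sqrt{\delta M}$. Apply (8) with $q(\mathbf v)=\phi(\mathbf v-\sqrt\lambda m\mathbf b)$ and combine it with (21). Also use $\operatorname{Re}\mathbf b^{\rm H}\mathbf g\ge-\sqrt K$, which fails with probability at most $e^{-K}$. With conditional probability at least $1-3e^{-K/2}$,
$$2\lambda m\operatorname{Re}\mathbf b^{\rm H}\mathbf w\le\lambda m^2+4\lambda\delta M+K+2m\sqrt{\lambda K}\le8\lambda m^2,$$
because $K\le\lambda m^2$. This is (9). ∎

### E. Completion of the Proof

For $\mathbf u=\mathbf x_{\mathcal A}-\mathbf x'$, we have $\mathbf y-\mathbf H_{\mathcal A}\mathbf x'=\tilde{\mathbf y}+\mathbf H_{\mathcal A}\mathbf u$. Bayes' rule gives
$$\log\frac{p_{\mathcal A}(\mathbf y\mid\mathbf x')}{p(\tilde{\mathbf y}\mid\tilde{\mathbf H})}=-\|\mathbf H_{\mathcal A}\mathbf u\|^2-2\operatorname{Re}\mathbf u^{\rm H}\mathbf H_{\mathcal A}^{\rm H}\hat{\mathbf n}+\Lambda(\mathbf u),\tag{22}$$
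where
$$\Lambda(\mathbf u)=\log\int\exp(-2\operatorname{Re}\mathbf u^{\rm H}\mathbf H_{\mathcal A}^{\rm H}\mathbf w)\,d\mu(\mathbf w).$$

*One value of $\mathbf u$.* Fix good data and $\|\mathbf u\|\le Q^2$. Write $\mathbf H_{\mathcal A}\mathbf u=-\sqrt\theta\,\mathbf g$, where $\theta=\|\mathbf u\|^2/M$, and define
$$L(\mathbf g)=\int_{\mathcal T}\exp\big(2\sqrt\theta\operatorname{Re}\mathbf g^{\rm H}\mathbf w-\theta\|\mathbf w\|^2\big)\,d\mu(\mathbf w).$$
For positive integers $p$,
$$\mathbb E_{\mathbf g}L^p=\int_{\mathcal T^p}\exp\Big(\theta\sum_{i\ne j}\operatorname{Re}\mathbf w_i^{\rm H}\mathbf w_j\Big)d\mu^{\otimes p}.$$
On $\mathcal T^2$ we always have $\theta|\operatorname{Re}\mathbf w^{\rm H}\mathbf w'|\le2Q^4$. By (9), the same quantity is at most $6Q^4\sqrt\delta\le6Q^{-16}$ outside a set of measure $6e^{-K/2}$.

Since $K\ge Q^{40}$, the choice $p=\lceil Q^4\rceil$ gives $\mathbb EL^p\le2$. Therefore
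$$\mathbb P(\log L>Q^{-2})\le2e^{-Q^2}.$$
The same estimates give $\mathbb E(L-1)^2\le CQ^{-16}$ and
$$\mathbb E\|\nabla L\|^2=4\theta\int_{\mathcal T^2}\operatorname{Re}(\mathbf w^{\rm H}\mathbf w')\,e^{2\theta\operatorname{Re}\mathbf w^{\rm H}\mathbf w'}d\mu^{\otimes2}\le CQ^{-16}.$$
Hence the set $\mathcal B$ on which $\log L\ge-CQ^{-8}$ and $\|\nabla\log L\|\le CQ^{-8}$ has probability at least $1/2$. Because $\log L$ is convex,
$$\log L(\mathbf g)\ge-CQ^{-8}\big(1+\operatorname{dist}(\mathbf g,\mathcal B)\big).$$
Gaussian isoperimetry gives $\mathbb P(\log L<-Q^{-2})\le e^{-Q^4}$.

It remains to bound the part of $e^{\Lambda(\mathbf u)}$ contributed by $\mathcal T^c$. On good data, $\|\mathbf w\|^2\le2\|\mathbf n\|^2+4M$. Averaging also over the data, Cauchy–Schwarz bounds the mean of this part by
$$\mathbb E\Big[\mathbf 1_{\rm good}\int_{\mathcal T^c}e^{\theta\|\mathbf w\|^2}d\mu\Big]\le e^{-K/4+CQ^4}.$$
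So the probability that the data are good and this part exceeds $e^{-K/8}$ is at most $e^{-K/10}$. On $\mathcal T$, we have $|\theta\|\mathbf w\|^2-V\|\mathbf u\|^2|\le\delta Q^4$. We conclude that, apart from bad data and an event of probability $Ce^{-Q^2}$,
$$|\Lambda(\mathbf u)-V\|\mathbf u\|^2|\le CQ^{-2}.\tag{23}$$

*All values of $\mathbf u$.* Apply (23) on a $Q^{-5}$-net of the ball of radius $Q$, and at the points $\pm Q^2$ on each real coordinate axis. There are at most $e^{CQ\log Q}$ such points.

The convex hull of the axis points contains the ball of radius $2Q$. Since $\Lambda$ is convex and $\Lambda(\mathbf 0)=0$, we get $|\Lambda|\le2Q^4$ on that ball. Thus $\Lambda$ is $4Q^3$-Lipschitz on the ball of radius $Q$, and (23) holds throughout the latter ball.

Put $\mathbf v=\mathbf z_{\mathcal A}^t-\mathbf x_{\mathcal A}$. By Lemma 6 and (23), the right side of (22) equals
$$-\frac{\|\mathbf u\|^2+2\operatorname{Re}\mathbf u^{\rm H}\mathbf v}{\sigma_t^2}+O(Q^{-2}).$$
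The proof of Lemma 6 gives $\|\mathbf v\|\le K^C$, so $\sigma_t$ may be replaced by $\gamma_t$ within the same error. Since $\mathbf u+\mathbf v=\mathbf z_{\mathcal A}^t-\mathbf x'$, completing the square proves (4). The total failure probability is at most $Ce^{-K/2}+Ce^{CQ\log Q-Q^2}\le e^{-Q}$. ∎

## Appendix C: Proof of Theorem 3

Again let $N_0=1$ and $\mathbb EX=0$. By (5), $\sigma_1\le CR$.

### A. Verification of (3)

Set $Q=R^{20}$, $\delta=Q^{-40}$, and $\lambda=(1-\kappa)\delta/8$. If $c\le a/1000$, then $\lambda\ge1/K$ for large $N$. Regularity implies
$$\mathcal F(\rho)-\mathcal F(\rho_*)\ge\lambda(\rho-\rho_*-\delta/2)\quad\text{for all }\rho>0.\tag{24}$$
Indeed, the left side is always nonnegative, and for $\rho-\rho_*\ge\delta/2$ it is at least $\lambda(\rho-\rho_*)$.

Put $\eta_t=\sigma_t^2-\sigma_*^2$. Then $\rho_*-\rho_t\le\eta_t$. Also $|\mathcal F'|\le\eta_t$ on $[\rho_t,\rho_*]$, so $\mathcal F(\rho_t)-\mathcal F(\rho_*)\le\eta_t$. Therefore (24) implies (3) once $\eta_t\le\lambda\delta/4$.

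Regularity gives $\eta_t\le C\kappa^{t-1}R^2$, so $t\ge C_*\log R$ suffices. Decrease $c$ if necessary so that $C_*c\le a/2$.

### B. Proof of Part (a)

Apply Lemma 6 with $\mathcal A=\{\ell\}$. The variable $Z_\ell=\sqrt M\,\mathbf h_\ell^{\rm H}\tilde{\mathbf r}^t/\|\tilde{\mathbf r}^t\|$ is $\mathcal{CN}(0,1)$ and independent of $x_\ell$. If the residual vanishes, use a fixed unit vector in its place. Except with probability $CNe^{-R^6}$, all $\ell$ satisfy
$$|x_\ell|\le R^7,\qquad|Z_\ell|\le R^3,\qquad|z_\ell^t-x_\ell-\sigma_*Z_\ell|+|\gamma_t-\sigma_*|\le R^{-100}.\tag{25}$$

By (5), $\mathbb P(|X|\le2R^2\mid S=s)\ge1/2$ for every $s$. For $\gamma\ge1$, it follows that
$$\pi(s\mid z,\gamma)\ge\mathbb E\big[\mathbf 1_{S=s}e^{-|z-X|^2/\gamma^2}\big]\ge\tfrac12e^{-R-(|z|+2R^2)^2}.\tag{26}$$

Fix $|\mathcal A|\le R$. Let $P$ be the exact posterior of the pairs $(s_\ell,x_\ell)_{\ell\in\mathcal A}$, and let $\hat P$ be the product of their AMPI laws. Put $\mathcal B=\{\|\mathbf x'-\mathbf x_{\mathcal A}\|\le Q\}$.

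Under (25), inequality (26) shows that each $\hat P(\mathbf s')$, and the normalizing constant of $\hat P$, is at least $e^{-R^{16}}$. Consequently,
$$\hat P(\mathcal B^c)\le\exp\big(R^{16}-Q^2/(4\gamma_t^2)\big)\le e^{-R^{17}}.$$
An exact posterior sample has the prior as its unconditional law. Hence
$$\mathbb EP(\mathcal B^c)\le2\mathbb P(\|\mathbf x_{\mathcal A}\|>Q/2)\le e^{-R^{18}},$$
and $P(\mathcal B^c)\le e^{-R^{17}}$ except with probability $e^{-R^{17}}$.

The likelihood depends on $(\mathbf s',\mathbf x')$ only through $\mathbf x'$. By Theorem 2, $P(\cdot\mid\mathcal B)$ and $\hat P(\cdot\mid\mathcal B)$ therefore agree within a factor $e^{\pm2/Q}$. The masses outside $\mathcal B$ are negligible compared with $e^{-R^{16}}$, so
$$\big|\log(P(\mathbf s')/\hat P(\mathbf s'))\big|\le\epsilon:=R^{-19}\quad\text{for all }\mathbf s'\in\mathcal O^{\mathcal A}.\tag{27}$$
There are at most $(N+1)^R\le e^{2R^2}$ sets $\mathcal A$. A union bound shows that (25) and (27) hold simultaneously with probability at least $1-e^{-R^5}$. This proves (a).

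### C. Proof of Part (b)

Define
$$f(z,\gamma)=\min_s\sum_{s'\ne s}\pi(s'\mid z,\gamma).$$
Under (27), the conditional error probabilities of both $\hat s_\ell$ and $\hat s_\ell^{\rm IO}$ are within a factor $e^{\pm\epsilon}$ of $f(z_\ell^t,\gamma_t)$.

Apply (10) to the law of $X$ given $S=s$. It shows that the logarithm of the middle expression in (26) is $CR^{14}$-Lipschitz on $\{|z|\le2R^7,\ \gamma\ge1\}$. The same then holds for $\log f$. By (25), both conditional error probabilities are within a factor $1\pm R^{-18}$ of $f(x_\ell+\sigma_*Z_\ell,\sigma_*)$, whose mean is $P_*$.

Both unconditional error probabilities thus differ from $P_*$ by at most $R^{-18}P_*+e^{-R^5}$. Finally, $|X+\sigma_*Z|\le R^2$ with probability at least $1/2$, so (26) gives
$$P_*\ge e^{-10R^4}.\tag{28}$$
The additive term is therefore negligible relative to $P_*$, which proves (b).

### D. Proof of Part (c)

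Suppose that (27) holds for all $|\mathcal A|\le R$. Now let $P$ and $\hat P$ be the exact and the product law on $\mathcal O^N$. We claim that
$$|P(\mathbf s')-\hat P(\mathbf s')|\le2R^{-2}\quad\text{for every }\mathbf s'\in\mathcal O^N.\tag{29}$$

For a set $\mathcal J$ of users, put $m_{\mathcal J}=\sum_{\ell\in\mathcal J}\hat P(s_\ell\ne s'_\ell)$. Expand the probability of no mismatch on $\mathcal J$ by inclusion–exclusion. Under $\hat P$, the $j$th term has magnitude at most $m_{\mathcal J}^j/j!$. For $j\le k=\lfloor R\rfloor$, the corresponding term under $P$ agrees with it within a factor $e^{\pm\epsilon}$. If $m_{\mathcal J}\le2\log R+1$, the Bonferroni inequalities give
$$|P(\mathbf s'_{\mathcal J})-\hat P(\mathbf s'_{\mathcal J})|\le2\epsilon e^{m_{\mathcal J}}+3m_{\mathcal J}^k/k!\le R^{-2}.$$
If the set of all users satisfies this bound on $m_{\mathcal J}$, then (29) follows. Otherwise choose $\mathcal J$ with $2\log R<m_{\mathcal J}\le2\log R+1$. Then $\hat P(\mathbf s'_{\mathcal J})\le R^{-2}$ and $P(\mathbf s'_{\mathcal J})\le2R^{-2}$, which again gives (29).

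Since $\hat{\mathbf s}$ maximizes $\hat P$, (29) yields $P(\hat{\mathbf s}^{\rm JO})-P(\hat{\mathbf s})\le4R^{-2}$. If the two decisions differ at a position $\ell$, then $\pi(\hat s_\ell^{\rm JO}\mid z_\ell^t,\gamma_t)\le1/2$. In that case (27) gives $P(\hat{\mathbf s}^{\rm JO})\le2/3$. Whether or not they differ, we have
$$1-P(\hat{\mathbf s})\le(1+12R^{-2})\big(1-P(\hat{\mathbf s}^{\rm JO})\big).$$
Take expectations. The exceptional event contributes at most $e^{-R^5}$. By (28), this is negligible relative to $\mathbb P(\hat{\mathbf s}^{\rm JO}\ne\mathbf s)\ge\mathbb P(\hat s^{\rm IO}_\ell\ne s_\ell)\ge P_*/2$. This proves (c). ∎

## Appendix D: Proof of Lemma 4

With probability tending to one, the smallest singular value of $\mathbf H$ is bounded away from zero, while $\max_{i\ne j}|\mathbf h_i^{\rm H}\mathbf h_j|$ and $\max_j|\mathbf h_j^{\rm H}\mathbf n|$ are $o(1)$. Let $u\in\mathcal O-\mathcal O$, and let $\mathbf v\in(\mathcal O-\mathcal O)^N$ have $v_\ell=0$ and $k$ nonzero entries. For a constant $c_1>0$, uniformly in these choices,
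$$\|\mathbf n+\mathbf h_\ell u+\mathbf H\mathbf v\|^2-\|\mathbf n+\mathbf h_\ell u\|^2\ge c_1k.$$
The total relative posterior weight of $\mathbf v\ne\mathbf 0$ is at most $(1+15e^{-c_1/N_0})^N-1=o(1)$. Hence, uniformly in $\ell$ and $s$,
$$\log\mathbb P(s_\ell=s\mid\mathbf y,\mathbf H)=c_\ell-\|\mathbf n+\mathbf h_\ell(x_\ell-s)\|^2/N_0+o(1).$$

Take the second difference along three collinear constellation points with spacing $d$. For the exact log-posterior it is $-2d^2\|\mathbf h_\ell\|^2/N_0+o(1)$. For AMPI it is $-2d^2/\gamma_t^2$, which does not depend on $\ell$. The maximum error in (6) is therefore at least
$$\frac{d^2}{4N_0}\Big(\max_\ell\|\mathbf h_\ell\|^2-\min_\ell\|\mathbf h_\ell\|^2\Big)-o(1).$$
By independence of the columns and the central limit theorem, $\sqrt N$ times the expression in parentheses tends to infinity in probability. ∎

## Appendix E: Proof of Theorem 5

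Normalize as before. Fix $Q\ge Q_0$ and put $\delta=Q^{-40}$. Since $\rho_*$ is the unique minimizer and $\mathcal F$ grows at least linearly, (24) holds for some $\lambda\in(0,\delta]$. As in Appendix C-A, (3) then holds for every sufficiently large $t$. For each such fixed $t$ and all large $N$, Theorem 2 applies with $\mathcal A=\{\ell\}$.

Conditioned on $|x'-x_\ell|\le Q$, the two laws thus agree within a factor $e^{\pm2/Q}$, except with probability $e^{-Q}$. The expected exact posterior mass outside this ball is at most $2\mathbb P(|X|>Q/2)$.

By Lemma 6, with probability tending to one, $\gamma_t\le\sigma_1+1$ and $|z_\ell^t-x_\ell|\le(\sigma_1+1)|Z_\ell|+1$. Apply (10) with a fixed $B$. It shows that the limit superior of the expected AMPI mass outside the ball tends to zero as $Q\to\infty$, uniformly in $t$. Letting $N$, then $t$, and then $Q$ tend to infinity proves the theorem. ∎
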